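# Semiparametric Estimation of Tail Asymmetry: Efficiency When Both Tails Share an Unknown Slowly Varying Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the density quantile model of Holan and McElroy (2007), the two tails of a distribution have separate exponents and share a slowly varying function $L$. We study independent samples from this model, assuming only that $L$ is positive, continuous and slowly varying. Neither exponent can be estimated at any rate valid throughout the model. For their difference $\delta$, we find the root-$n$ efficiency bound at every distribution in the model and construct a single estimator that attains it everywhere. We do the same when the tails share $L$ up to an unknown constant. In this larger model the bound has a closed form at constant $L$, within 18% of the parametric variance if both exponents exceed $1/2$. It falls to its least possible value, $\delta^2$, whenever $L$ is nowhere differentiable. In the original model the bound is then zero, and the estimator converges faster than root-$n$. Finally, we treat tails that share $L$ only asymptotically, with a second-order condition on the ratio of the two slowly varying factors and none on either factor.

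**Keywords.** Density quantile, Efficiency bound, Sample spacings, Semiparametric, Tail asymmetry, Tail exponent.

## 1 Introduction

When data have two tails, one often wants to know whether one is heavier than the other, and by how much. Each tail exponent is accompanied by an unknown slowly varying factor, and these factors are the main obstacle to an answer.

The estimators of Hill (1975), Pickands (1975) and Smith (1987) use only observations so extreme that the factor is nearly constant. Their accuracy depends on a second-order condition, and the best rate is slower than root-$n$; see Hall and Welsh (1984). Comparisons built from separate estimates, such as those of Daouia et al. (2024), need such a condition for each tail.

Holan and McElroy (2007) start instead from the density-quantile function of Parzen (1979). They give the two tails different exponents and the same factor $L$, expand $\log L$ in cosines, and estimate the exponents by regression. The aim is to leave $L$ unspecified, but their root-$n$ theory truncates the series and ignores the remainder. The regression method is developed further by Holan and McElroy (2010) and Al-Najafi and Viharos (2020). Subtracting the two regressions cancels a shared remainder, which suggests that the difference $\delta$ of the exponents is better behaved than either one.

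This paper gives the efficiency theory for $\delta$ when the shared factor is an arbitrary positive, continuous, slowly varying function. We find the efficiency bound at every distribution in the model and attain it with one estimator. Rough nuisance functions turn out to be the most favorable ones. The usual score calculation cannot detect this, because it involves $L'$. Our lower bound instead deforms the map that carries one half of the distribution onto the other.

Several ideas come from earlier work. Elimination of a shared baseline goes back to Cox (1972). If the factor were shared by two survival functions, rather than two density-quantile functions, taking logarithms of the data would lead to the additive hazards model of Lin and Ying (1994). Our estimator combines a growing number of moment conditions, following Hansen (1982) and Chamberlain (1987); Hsieh (1995) uses a similar device for quantiles in the two-sample location-scale model. Faster than root-$n$ estimation at infinite Fisher information is known from Stone (1975) for a center of symmetry. We know of no earlier efficiency bound for the present model.

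Section 2 describes the model and defines the bound. Section 3 constructs the estimators, and Section 4 states the theorems. Section 5 compares variances, and Section 6 discusses limitations. The proofs are in the appendix.

## 2 Tail Exponents and Their Difference

Let $X_1,\dots,X_n$ be independent with law $P$, distribution function $F$, density $f$, median $m$ and locally absolutely continuous quantile function $Q$. Suppose that the density-quantile function $fQ=1/Q'$ satisfies

$$fQ(u)=u^{\alpha_0}L_0(u),\qquad fQ(1-u)=u^{\alpha_1}L_1(u),\qquad 0<u<1/2. \tag{1}$$

Here $\alpha_0,\alpha_1$ are real, and $L_0,L_1$ are positive and continuous on $(0,1/2]$ and slowly varying at zero. We write $L=L_0$ and $\delta=\alpha_1-\alpha_0$. The extreme value indices are $\alpha_i-1$, so $\delta$ is also their difference. We consider two models.

**Model I.** $L_1=L$. This is the model behind the regression equations of Holan and McElroy (2007).

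**Model II.** $L_1=\kappa L$, with $\kappa>0$ unknown.

**Example 1** If $L$ is constant, the distance from the median is generalized Pareto on each side.

**Example 2** Let $\log L(u)=\theta_0+2\sum_k\theta_k\cos(2\pi ku)$, where the $k\theta_k$, $k\ge1$, are independent standard normal variables. Then $\log L$ is a scaled Brownian path plus a constant on $[0,1/2]$, so $L$ is almost surely nowhere differentiable. Such behavior is also typical of continuous functions in the sense of Baire category.

A standard diagonal argument shows that sharing $L$ does not make the individual exponents easy to estimate.

**Proposition 1** *Fix $\delta$, a sequence $r_n\to\infty$ and estimators $\hat a_n$. There is a law in Model I with this $\delta$ under which $r_n(\hat a_n-\alpha_0)$ is not bounded in probability.*

To study $\delta$, fold the distribution at its median. For $0<u\le1$ put

$$Q_0(u)=Q(u/2),\qquad Q_1(u)=-Q(1-u/2).$$

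Let $q_i=Q_i'$, $F_i=Q_i^{-1}$, $f_i=F_i'$ and $q=q_0$. Both models say that

$$q_1=wq,\qquad w(u)=w_\vartheta(u)=\exp\{\vartheta^\top z(u)\}. \tag{2}$$

In Model I, $\vartheta=\delta$ and $z(u)=\log(2/u)$. In Model II, $\vartheta=(\delta,-\log\kappa)^\top$ and $z(u)=(\log(2/u),1)^\top$. Put $c=\log w(1)$, so that $w(u)=e^cu^{-\delta}$. The density jumps at $m$ exactly when $c\ne0$.

Let $\mathcal H$ be the Hilbert space of pairs $h=(h_0,h_1)$ of absolutely continuous functions on $[0,1]$ with

$$h_i(0)=0,\qquad \|h\|^2=\tfrac12\int_0^1\{h_0'(u)^2+h_1'(u)^2\}\,du<\infty,$$

and with the boundary condition

$$h_0(1)+h_1(1)=0\ \text{ if }c=0,\qquad h_0(1)=h_1(1)=0\ \text{ if }c\ne0. \tag{3}$$

Put $U=2\min\{F(X),1-F(X)\}$. The score associated with $h$ is $\dot h(X)=h_0'(U)$ for $X\le m$ and $\dot h(X)=h_1'(U)$ for $X>m$. It has mean zero and variance $\|h\|^2$.

Suppose $F_i$ moves to $F_i+th_i(F_i)$ and $\vartheta$ moves to $\vartheta+t\tau$. Formally, (2) is preserved to first order when

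$$\{q(h_0-h_1)\}'=q\,\{\tau^\top z-\delta h_1/u\}\quad\text{on }(0,1). \tag{4}$$

This equation requires the product $q(h_0-h_1)$ to be continuously differentiable, although $q$ need not be. Define

$$V=\sup\{\tau_1^2:\ h\in\mathcal H,\ \|h\|\le1,\ (h,\tau)\text{ solves (4)}\}. \tag{5}$$

Lemma 1 in the appendix provides a solution $h=\psi$ such that $\tau_1=\langle\psi,h\rangle$ for every solution $(h,\tau)$. In particular, $V=\|\psi\|^2<\infty$.

## 3 Estimators of the Difference

Let $N$ be the number of observations used. Under Model I or II we take $N=n$. Smaller values are needed only in Theorem 4.

### 3.1 Weighted sample spacings

Given $k_0,k_1>0$, define measures $\hat\nu_0,\hat\nu_1$ on $(0,1)$ by

$$\hat\nu_0(g)=\sum_{j<k_0}g(j/k_0)\{X_{(j+1)}-X_{(j)}\},\qquad \hat\nu_1(g)=\sum_{j<k_1}g(j/k_1)\{X_{(n-j+1)}-X_{(n-j)}\}.$$

Fix functions $\varphi_1,\varphi_2,\ldots$ in $C_c^2(0,1)$. We require every member of $C_c^1(0,1)$ to be a $C^1$ limit of their linear combinations, with supports in a common compact set. The dyadic cubic B-splines supported inside $(0,1)$ will do. We also require $\varphi_1,\varphi_2$ to be nonnegative and nonzero, with the support of $\varphi_1$ strictly to the left of that of $\varphi_2$. Put

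$$M_j(\vartheta)=\hat\nu_1(\varphi_j/w_\vartheta)-\hat\nu_0(\varphi_j).$$

By (2), the population version of $M_j$ vanishes at the true parameter, whatever $L$ may be.

For a preliminary estimate, take $k_0=k_1=N/2$ and let $\tilde\delta$ solve

$$\frac{\hat\nu_1(u^{\tilde\delta}\varphi_2)}{\hat\nu_1(u^{\tilde\delta}\varphi_1)}=\frac{\hat\nu_0(\varphi_2)}{\hat\nu_0(\varphi_1)}. \tag{6}$$

The left side increases from $0$ to $\infty$ with $\tilde\delta$, so the root is unique. In Model I put $\tilde\vartheta=\tilde\delta$. In Model II determine the second coordinate of $\tilde\vartheta$ from $M_1=0$. Let $\tilde c=\tilde\vartheta^\top z(1)$.

### 3.2 Locating the median

A jump in the density reveals the rank of the median. If $N=n$ and $|\tilde c|>n^{-1/4}$, put $r=\lfloor n^{1/4}\rfloor$ and let $k_0$ maximize

$$\left|\log\frac{X_{(k+r)}-X_{(k)}}{X_{(k)}-X_{(k-r)}}\right|\quad\text{over }|k-n/2|\le n^{2/3}. \tag{7}$$

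Then set $k_1=n-k_0$ and $\pi_{ii'}=2\cdot1\{i=i'\}$. In all other cases keep $k_0=k_1=N/2$ and set $\pi_{ii'}=N/n$. For $i,i'\in\{0,1\}$ define

$$\Gamma_{ii'}(u,v)=2\cdot1\{i=i'\}\min(u,v)-\pi_{ii'}uv.$$

### 3.3 The efficient estimator

Let $J\to\infty$ slowly enough that, for large $N$, we have $J\le\log N$, and $\varphi_1,\dots,\varphi_J$ are supported in $[1/\log N,1-1/\log N]$ with $C^2$ norms at most $\log N$. This choice does not depend on $F$.

Use the $k_i$ of Section 3.2, and write $M=(M_1,\dots,M_J)^\top$. Let $\hat A$ have rows $\hat\nu_0(\varphi_jz^\top)$. With $g_{0j}=-\varphi_j'$ and $g_{1j}=(\varphi_j/w_{\tilde\vartheta})'$, put

$$\hat\Sigma_{jl}=\sum_{i,i'}\iint g_{ij}(u)g_{i'l}(v)\Gamma_{ii'}(u,v)\,\hat\nu_i(du)\hat\nu_{i'}(dv),\qquad \hat\Omega=\Big(\hat\Sigma+\frac{\hat\nu_0(\varphi_1)^2}{\log N}I\Big)^{-1}.$$

Let $\mathbf e$ be the first unit vector. The estimator and its variance estimate are

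$$\hat\delta=\tilde\delta+\hat b^\top M(\tilde\vartheta),\qquad \hat\sigma^2=\hat b^\top\hat\Sigma\hat b,\qquad\text{where }\ \hat b=\hat\Omega\hat A(\hat A^\top\hat\Omega\hat A)^{-1}\mathbf e. \tag{8}$$

**Remark 1** *The moment conditions are linear in the spacings. Neither $L$ nor its derivative is estimated, and there is no smoothing bias.*

## 4 Asymptotic Results

In Theorems 1–3, $P$ belongs to Model I or Model II, $N=n$, and $\hat\delta$ and $V$ refer to that model.

**Theorem 1** *(Asymptotic Normality) For every $P$ in the model,*

$$\sqrt n(\hat\delta-\delta)=n^{-1/2}\sum_{j=1}^n\dot\psi(X_j)+o_P(1)\Longrightarrow \mathcal N(0,V),$$

*and $\hat\sigma^2\to V$ in probability. Moreover, $\sqrt n(\hat\delta-\delta)/\hat\sigma\Rightarrow \mathcal N(0,1)$, even when $V=0$.*

Call $t\mapsto P_t$ a *regular path* if it lies in the model, $P_0=P$, and it is differentiable in quadratic mean at zero.

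**Theorem 2** *(Efficiency) The following hold for every $P$ in the model.*

*(a) For every regular path and every $t$, we have $\sqrt n\{\hat\delta-\delta(P_{t/\sqrt n})\}\Rightarrow \mathcal N(0,V)$ under $P_{t/\sqrt n}$.*

*(b) Let $B_n(r)$ consist of the laws in the model within Hellinger distance $r/\sqrt n$ of $P$. Every sequence of estimators $d_n$ satisfies*

$$\lim_{r\to\infty}\liminf_{n\to\infty}\sup_{P'\in B_n(r)}n\,E_{P'}\{d_n-\delta(P')\}^2\ge V.$$

The next theorem evaluates the bound at the two extremes of smoothness.

**Theorem 3** *(a) In Model II with constant $L$, the bound is*

$$V_0=\Big\{1+\sqrt{(\alpha_1-\alpha_0)^2+(\alpha_0+\alpha_1-1)^2}\Big\}^2. \tag{9}$$

*(b) In Model II, $V\ge\delta^2$ for every $L$.*

*(c) Suppose $L$ is absolutely continuous on no interval. In Model II, $V=\delta^2$ and $\dot\psi(X)=\delta\{\log(1/U)-1\}$. In Model I, $V=0$, so that $\hat\delta-\delta=o_P(n^{-1/2})$.*

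*(d) In Model I with $\delta\ne0$, we have $V>0$ if and only if there is an interval $(u_0,1/2)$ on which $L$ is locally absolutely continuous and $(1/2-u)L'(u)$ is square integrable.*

Part (c) has a simple interpretation. The map $T=Q_1\circ F_0$ carries one half of the distribution onto the reflection of the other, and

$$\log T'(Q_0(u))=c+\delta\log(1/u).$$

An observer who knew $T$ would therefore see a shifted exponential sample with signed scale $\delta$, and could estimate $\delta$ with variance $\delta^2/n$. The irregularities of $L$ occur in both halves and allow the data to align them, so this variance is reached without knowing $T$. In Model I the shift $c=\delta\log2$ also determines $\delta$, which accounts for the faster rate.

Exact sharing is a strong assumption. The last theorem requires it only in the limit.

**Theorem 4** *Assume only (1). Use the Model II estimators with $N\to\infty$ and $N/n\to0$. Let $\epsilon_n$ be the oscillation of $\log(L_1/L_0)$ on $(0,N/(2n)]$.*

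*(a) If $\epsilon_n\to0$, then $\tilde\delta-\delta=O_P(N^{-1/2}+\epsilon_n)$.*

*(b) If $\epsilon_n=O(N^{-p})$ for some $p>1/2$, then $\sqrt N(\hat\delta-\delta)/\hat\sigma\Rightarrow \mathcal N(0,1)$ and $\hat\sigma^2\le V_0+o_P(1)$.*

*(c) For $\rho>0$, let $\mathcal F_\rho$ consist of the laws (1) for which $|\log\{L_1(u)/(\kappa L_0(u))\}|\le u^\rho$ on $(0,1/2)$ for some $\kappa$. If $N\asymp n^{2\rho/(2\rho+1)}$, then $\tilde\delta-\delta=O_P(n^{-\rho/(2\rho+1)})$ for each law in $\mathcal F_\rho$. Conversely, for each $P$ in Model II with $\delta\ne0$, there are $P_n\in\mathcal F_\rho$ such that no estimator has error $o_P(n^{-\rho/(2\rho+1)})$ under both $P$ and $P_n$.*

Thus the Hall–Welsh rate is available for $\delta$ even when neither tail satisfies a second-order condition.

## 5 Numerical Comparison

Suppose $L$ is constant and both exponents exceed $1/2$. An observer who knows this, and knows the median, can fit a generalized Pareto law to each half by maximum likelihood. The resulting estimate of $\delta$ has asymptotic variance $V_{\rm par}=2(\alpha_0^2+\alpha_1^2)$; see Smith (1987).

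Put $a=\alpha_0+\alpha_1-1$ and $R=(a^2+\delta^2)^{1/2}$. Since $a>|\delta|$, we have $a>R/\sqrt2$, and hence

$$1\le\frac{V_0}{V_{\rm par}}=\frac{(1+R)^2}{1+2a+R^2}\le4-2\sqrt2<1.18.$$

At these laws, complete ignorance of $L$ therefore costs less than 18% in variance. Table 1 gives some values.

| $\alpha_0$ | $\alpha_1$ | $V_{\rm par}$ | $V$, constant $L$ | $V$, nowhere differentiable $L$ |
|---|---|---|---|---|
| 1 | 1 | 4 | 4 | 0 |
| 1 | 1.5 | 6.5 | 6.66 | 0.25 |
| 1 | 2 | 10 | 10.47 | 1 |
| 1.5 | 3 | 22.5 | 23.12 | 2.25 |

Table 1: Asymptotic variances for $\delta$ in Model II, computed from the formulas above.

## 6 Discussion

The root-$n$ inference sought in the shared-factor density quantile model is impossible for either exponent when $L$ is unrestricted. It is possible for their difference, and (8) is efficient at every distribution in the model.

The results are asymptotic and are not uniform over all $L$. The number of moment conditions grows slowly, so the gain from roughness may require very large samples. We have not studied finite-sample behavior. We also do not determine the best rate when $V=0$, or claim that the variance in Theorem 4(b) is optimal.

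## Appendix

Throughout, $H^1$ and $H^2$ are the usual $L^2$ Sobolev spaces. Constants $C$ may depend on $P$ and may change from line to line.

**Proof of Proposition 1.** Take $m=0$ and $q(u)=\exp\{\int_u^1a(v)\,dv/v\}$, where $a$ is a step function with limit $\alpha_0$ at zero. With (2), this defines a law in Model I. If two step functions agree on $[v,1]$, the laws of the samples are within $nv$ in total variation. We may assume that $\hat a_n$ is consistent at all these laws, since otherwise we are done.

Put $u_0=1$. Given $u_1>\dots>u_{j-1}$, let $P_j$ have $a=2+1/i$ on $[u_i,u_{i-1})$ for $i<j$, and $a=2+1/j$ below $u_{j-1}$. Choose $n_j>n_{j-1}$ such that

$$r_{n_j}\ge j^2,\qquad P_j\{\hat a_{n_j}>2+1/(2j)\}>3/4.$$

Then choose $u_j<\min\{u_{j-1},1/(4n_j)\}$. The limiting step function gives a law with $\alpha_0=2$, under which $r_{n_j}(\hat a_{n_j}-2)>j/2$ with probability at least $1/2$. □

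For $\varphi$ in the span of the $\varphi_j$, define

$$\ell_\varphi(h)=\int_0^1\{(\varphi/w)'q_1h_1-\varphi'qh_0\}\,du,\qquad a_\varphi=\int_0^1\varphi zq\,du.$$

Let $\psi_\varphi\in\mathcal H$ represent $\ell_\varphi$, and put $\mathcal A=\{\psi_\varphi:a_\varphi=\mathbf e\}$.

**Lemma 1** *Assume (2), and let $\psi$ be the element of least norm in the closure of $\mathcal A$. Then $\psi$ solves (4) for some $\tau$, every solution $(h,\tau)$ has $\tau_1=\langle\psi,h\rangle$, and $V=\|\psi\|^2$. The same holds if (3) is omitted from the definition of $\mathcal H$.*

**Proof.** By (2),

$$\ell_\varphi(h)=\int_0^1 q\{\varphi'(h_1-h_0)+\delta\varphi h_1/u\}\,du.$$

Thus (4) is equivalent to $\ell_\varphi(h)=a_\varphi^\top\tau$ for all $\varphi$ in the span. Since $\log(2/u)$ is positive and strictly monotone, $a_{\varphi_1}$ and $a_{\varphi_2}$ span the parameter space. Hence $h$ solves (4), for a unique $\tau$, exactly when it is orthogonal to $\{\psi_\varphi:a_\varphi=0\}$. The set $\mathcal A$ is a translate of this subspace, so $\psi$ is a solution. For any solution, every member of the closure of $\mathcal A$ has inner product $\tau_1$ with $h$. The Cauchy–Schwarz inequality now gives $V=\|\psi\|^2$. □

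**Proof of Theorem 1 and Theorem 4(a,b).** For Theorem 1 put $\epsilon_n=0$. For Theorem 4 put $s=N/(2n)$, and redefine $Q_0(u)=Q(su)$ and $Q_1(u)=-Q(1-su)$. In Model II, $\tilde\delta$, $\hat\delta$ and $\hat\sigma$ are unchanged when $\hat\nu_0$ and $\hat\nu_1$ are multiplied by separate positive constants. In Theorem 4 we may therefore take

$$q_i(u)=u^{-\alpha_i}L_i(s)/L_i(su),\qquad w(u)=u^{-\delta}.$$

In both settings $q_1=wq\{1+O(\epsilon_n)\}$.

We use the uniform convergence theorem and Potter's bounds (Bingham et al., 1987, Theorems 1.2.1 and 1.5.6). They show that $q_i\to u^{-\alpha_i}$ locally uniformly in Theorem 4. They also show, in both settings, that $q_i$ and $1/q_i$ are at most $(\log N)^C$ on $[1/(2\log N),1]$. Write $\tilde O(x)$ for $O_P\{x(\log N)^C\}$.

*Step 1: the preliminary estimator.* Put

$$\beta_0(u)=k_0^{-1}\#\{j:X_j\le Q_0(u)\}-u,\qquad \beta_1(u)=k_1^{-1}\#\{j:-X_j\le Q_1(u)\}-u.$$

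When $k_i=N/2$, these are centered empirical processes with covariance $\Gamma/N$, and $\sup|\beta_i|=O_P(N^{-1/2})$. Whenever this last bound holds, a change of variables gives, with probability tending to one,

$$\hat\nu_i(g)=\int_0^1g\{u+\beta_i(u)\}q_i(u)\,du \tag{A.1}$$

for all bounded $g$ supported in $[1/\log N,1-1/\log N]$.

Consequently the logarithms of the two sides of (6), evaluated at the true $\delta$, differ by $O_P(N^{-1/2}+\epsilon_n)$. The logarithm of the left side has derivative bounded below by a positive constant, because the two supports are separated. Thus $\tilde\vartheta-\vartheta=O_P(N^{-1/2}+\epsilon_n)$, which proves Theorem 4(a). From now on assume $\epsilon_n=O(N^{-p})$ with $p>1/2$.

*Step 2: the median.* Suppose $N=n$. By Step 1, with probability tending to one, (7) is used exactly when $c\neq0$.

Let $c\ne0$ and $K=\#\{j:X_j\le m\}$. Exponential bounds for gamma variables show that all uniform $r$-spacings equal $(r/n)\{1+o_P(1)\}$ simultaneously. The largest single uniform spacing is $O_P(n^{-1}\log n)$. The one-sided continuity of $f$ at $m$ then shows that (7) tends to $|c|$ at $k=K$, and tends to zero uniformly over the candidates with $|k-K|>r$. Hence $|k_0-K|\le r$ with probability tending to one.

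Let $\beta_i^*$ be the process for $k_i=n/2$. We obtain, uniformly in $u$,

$$\beta_i=\bar\beta_i+O_P(N^{-3/4}),\qquad \bar\beta_i(u)=\beta_i^*(u)-u\beta_i^*(1).$$

If $c=0$, or in Theorem 4, put $\bar\beta_i=\beta_i$, computed with $k_i=N/2$. In every case $\bar\beta$ is a centered sum of independent terms with covariance $\Gamma/N$.

*Step 3: linearization.* Let $A$ have rows $a_{\varphi_j}^\top$, and let $\Sigma/N$ be the covariance matrix of the $\ell_{\varphi_j}(\bar\beta)$. Taylor expansion in (A.1) gives, uniformly in $j\le J$,

$$M_j(\tilde\vartheta)=\ell_{\varphi_j}(\bar\beta)-a_{\varphi_j}^\top(\tilde\vartheta-\vartheta)+\tilde O(N^{-3/4}+\epsilon_n).$$

Only $\varphi_j$ and $w$ are differentiated here. The integrands defining $\hat A$ and $\hat\Sigma$ have Lipschitz constants $\tilde O(1)$, so (A.1) also shows that $\hat A-A$ and $\hat\Sigma-\Sigma$ are $\tilde O(N^{-1/2})$.

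Put $\lambda_N=(\int\varphi_1q)^2/\log N$. Let $b$ minimize

$$b^\top\Sigma b+\lambda_N|b|^2\quad\text{subject to }A^\top b=\mathbf e. \tag{A.2}$$

This is the population version of $\hat b$. The eigenvalues of $\Sigma+\lambda_NI$ lie between $(\log N)^{-C}$ and $(\log N)^C$. The least singular value of $A$ is bounded below, because of its first two rows. Therefore $|b|\le(\log N)^C$ and $\hat b-b=\tilde O(N^{-1/2})$. With $\varphi^{(n)}=\sum_jb_j\varphi_j$ and $\sigma_n^2=b^\top\Sigma b$, it follows that

$$\hat\delta-\delta=\ell_{\varphi^{(n)}}(\bar\beta)+\tilde O(N^{-3/4}+\epsilon_n),\qquad \hat\sigma^2=\sigma_n^2+\tilde O(N^{-1/2}). \tag{A.3}$$

*Step 4: normality.* As a covariance kernel, $\Gamma$ dominates $2\cdot1\{i=i'\}\{\min(u,v)-uv\}$. Thus $\sigma_n^2\ge2\operatorname{Var}Y(U)$, where $Y(u)=\int_u^1(\varphi^{(n)})'q$ and $U$ is uniform.

The constraint $a_{\varphi^{(n)}}=\mathbf e$ forces $\sup|(\varphi^{(n)})'|\ge(\log N)^{-C}$, while the second derivative is at most $(\log N)^C$. Hence $Y'$ has constant sign and modulus at least $(\log N)^{-C}$ on an interval of length $(\log N)^{-C}$. It follows that $\sigma_n\ge(\log N)^{-C}$.

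The variable $\sqrt N\ell_{\varphi^{(n)}}(\bar\beta)/\sigma_n$ therefore has variance one and is a sum of independent centered terms bounded by $N^{-1/2}(\log N)^C$. Lindeberg's theorem and (A.3) give both studentized limits.

*Step 5: the variance.* In Theorem 1, $\Gamma$ is the reproducing kernel of $\mathcal H$. The sample mean of the score associated with $\Gamma_{i\cdot}(u,\cdot)$ is $\bar\beta_i(u)$. Hence

$$\ell_\varphi(\bar\beta)=n^{-1}\sum_j\dot\psi_\varphi(X_j),\qquad \sigma_n=\|\psi_{\varphi^{(n)}}\|.$$

Every fixed $\varphi$ with $a_\varphi=\mathbf e$ is eventually admissible in (A.2), and $\lambda_N\to0$. So $\psi_{\varphi^{(n)}}$ is a norm-minimizing sequence in the convex set $\mathcal A$, and it converges to $\psi$. This proves Theorem 1.

In Theorem 4, $\Gamma$ converges to the reproducing kernel of $\mathcal H$ without (3). Fix $\varphi$ with $a_\varphi=\mathbf e$ for the limit $q=u^{-\alpha_0}$. Adding $o(1)$ multiples of $\varphi_1$ and $\varphi_2$ makes it admissible in (A.2). By Lemma 1, $\limsup\sigma_n^2$ is at most the value of (5) for this $q$ with no boundary condition. The proof of Theorem 3(a) shows that this value is $V_0$. □

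**Proof of Theorem 2(a).** The score of a regular path has the form $\dot h$ with $h_0(1)+h_1(1)=0$. The folded distribution functions of $P_t$ equal $F_i+th_i(F_i)+o(t)$, uniformly on each half.

The population versions of the $M_j$ under $P_t$ vanish at its parameter $\vartheta_t$. The argument of Step 1 gives $\vartheta_t-\vartheta=O(t)$. Taylor expansion then gives

$$a_\varphi^\top(\vartheta_t-\vartheta)=t\,\ell_\varphi(h)+o(t)$$

for each fixed $\varphi$. Thus $\vartheta_t=\vartheta+t\tau+o(t)$, where $(h,\tau)$ satisfies (4).

It remains to check (3) when $c\neq0$. If $h_0(1)\ne0$, the median $m_t$ of $P_t$ satisfies $|m_t-m|\asymp|t|$. Take two intervals adjacent to $m_t$, one on each side, with equal $P_t$-probability and with the longer one of length $|m_t-m|/2$. By (2) for $P_t$, the ratio of their lengths tends to $e^{\pm c}$. Both lie on one side of $m$, so their $P$-probabilities are of order $|t|$ and have the same limiting ratio. For one of them, say $E$, we get

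$$\{\sqrt{P_t(E)}-\sqrt{P(E)}\}^2\ge|t|/C.$$

This is impossible, since the squared Hellinger distance is $O(t^2)$.

Hence $h\in\mathcal H$ and $\tau_1=\langle\psi,h\rangle$. The claim follows from Theorem 1 and Le Cam's third lemma. □

**Proof of Theorem 2(b).** We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For a regular path with score $\dot h\neq0$ along which $\delta$ has derivative $\tau_1$, it bounds the local minimax quadratic risk below by $\tau_1^2/\|h\|^2$. It therefore suffices to construct such paths for solutions of (4) that approach the supremum (5). We may assume $\tau_1\ne0$.

Put $D=h_0-h_1$ and $\xi=(qD)\circ F_0$ on $(x_-,m]$, where $x_-=Q(0+)$. Equation (4) becomes

$$\xi'=\tau^\top z(F_0)-\delta\,h_1(F_0)/F_0,\qquad f_0\xi=D(F_0). \tag{A.4}$$

Thus $\xi$ is locally in $H^2$ and $f_0\xi$ is locally in $H^1$. In particular, $f_0$ is locally absolutely continuous on $\{\xi\ne0\}$. On that set, $\xi f_0'$ is square integrable away from $x_-$.

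*Step 1: reduction to convenient directions.* If $\delta=0$, replace $h$ by $(D/2,-D/2)$. This preserves (3) and (4) and does not increase the norm. In this case $\xi$ is $C^2$ by (A.4).

If $\delta\ne0$, then (A.4) determines $h$ from $(\xi,\tau)$. We show that $\xi$ may be taken smooth and zero near $x_-$. Changing $\xi$ by $\eta$, with $\tau$ fixed, changes $h$ by at most $C\|\eta\|_*$, where

$$\|\eta\|_*=\big\|\{u\,\eta'(Q_0)\}'\big\|_{L^2(0,1)}+\big\|\{\eta(Q_0)/q\}'\big\|_{L^2(0,1)}.$$

The change preserves (3) if $\eta(m)=\eta'(m)=0$.

First we cut off the tail. Let $\chi$ be a smooth cutoff equal to one below $Q_0(\epsilon)$ and zero above $Q_0(2\epsilon)$. Since $q\asymp q(\epsilon)$ on $[\epsilon,2\epsilon]$, we can arrange $|\chi^{(j)}|\le C\{\epsilon q(\epsilon)\}^{-j}$ for $j\le2$. Put $E(u)=u\xi'(Q_0(u))=u\tau^\top z-\delta h_1$. Both derivatives in $\|\chi\xi\|_*$ are bounded by

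$$C\{|D'|+|E'|+(|D|+|E|)/u\}\,1\{u\le2\epsilon\}.$$

The functions $D$ and $E$ lie in $H^1(0,1)$ and vanish at zero. Hardy's inequality gives $\|\chi\xi\|_*\to0$. We may therefore assume that $\xi$ is supported in a compact interval $S=[x_0,m]$.

Next we smooth $\xi$. Let $\eta\in H^2$ vanish wherever $\xi$ does. Then

$$\|\eta\|_*\le C\{\|\eta\|_{H^2}+\|\eta f_0'\|_{L^2(\xi\ne0)}\}. \tag{A.5}$$

Indeed, a continuous function that vanishes on a closed set, and is locally absolutely continuous off that set with square integrable derivative, belongs to $H^1$. We apply this to $f_0\eta$.

Let $Z=\{\xi=\xi'=0\}$. Retain $\xi$ on finitely many components of $S\setminus Z$, including the one containing $m$ if there is one. Cut it off smoothly near those endpoints that lie in $Z$. At distance $d$ from such an endpoint, $\xi=o(d^{3/2})$ and $\xi'=o(d^{1/2})$. Together with dominated convergence, these bounds make the error in (A.5) arbitrarily small.

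The resulting function is supported in the relative interior of a finite union $S_1$ of compact intervals disjoint from $Z$. On $S_1$, the function $\xi$ has finitely many zeros, all simple. Any $\eta\in H^2$ supported in $S_1$ and vanishing at these zeros satisfies $|\eta|\le C\|\eta\|_{H^2}|\xi|$. Hence $\|\eta\|_*\le C\|\eta\|_{H^2}$. Smooth approximation in $H^2$, preserving these zeros and the value and slope at $m$, completes the reduction.

*Step 2: deforming the transport map.* Recall that $T=Q_1\circ F_0$ satisfies $T'=w(F_0)$. Extend $f_0$ as a constant slightly beyond $m$, and extend $F_0$, $T$ and $F_1=F_0\circ T^{-1}$ accordingly. Extend $\xi$ smoothly if $\delta\ne0$, and by (A.4) if $\delta=0$. Extend $h$ by (A.4), keeping $h_0=-h_1$ in the latter case.

Let $\Phi_t$ be the flow of the vector field $\xi$. For small $t\ne0$, define $F_{0,t}$ and $F_{1,t}$ by

$$w_{\vartheta+t\tau}(F_{0,t})=(T\circ\Phi_t)',\qquad F_{1,t}\circ T\circ\Phi_t=F_{0,t}. \tag{A.6}$$

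Steps 3 and 4 show that these functions have positive continuous derivatives. By (A.6), their inverses then satisfy $Q_{1,t}'=w_{\vartheta+t\tau}Q_{0,t}'$, which is (2). The same steps show, after a negligible modification when $\delta=0$, that $Q_{0,t}'$ is regularly varying and

$$\sqrt{F_{i,t}'}=\sqrt{f_i}\,\{1+th_i'(F_i)/2\}+o(t)\quad\text{in }L^2. \tag{A.7}$$

Both steps use the operators $W_tg=(g\circ\Phi_t)\sqrt{\Phi_t'}$. These preserve $L^2$ norms between corresponding intervals and converge strongly to the identity. Wherever the flow exists, we have almost everywhere

$$W_t\sqrt{f_0}-\sqrt{f_0}=\tfrac12\int_0^tW_s\{\sqrt{f_0}\,D'(F_0)\}\,ds. \tag{A.8}$$

On the invariant set $\{\xi\ne0\}$, this is the chain rule together with $(f_0\xi)'=f_0D'(F_0)$. On $\{\xi=0\}$, both sides vanish almost everywhere. Thus no derivative of $f_0$ is needed where the flow stands still.

*Step 3: the case $\delta\ne0$.* Put $G_t=F_{1,t}\circ T$. By (A.6),

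$$G_t=\big\{e^{t\tau^\top z(1)}F_0^{\delta}\,\Phi_{-t}'\big\}^{1/(\delta+t\tau_1)}.$$

By (A.4), $G_t=F_0+th_1(F_0)+o(t)$ in $C^1$ on compact intervals. Near $x_-$ the flow is the identity, so $G_t$ is a multiple of a positive power of $F_0$, with both constants smooth in $t$. Hence $G_t'>0$ for small $t$, regular variation is preserved, and (A.7) holds for $i=1$. Since $\sqrt{F_{0,t}'}=W_t\sqrt{G_t'}$ and $h_0=h_1+D$, identity (A.8) gives (A.7) for $i=0$.

*Step 4: the case $\delta=0$.* Put $\phi_s=F_0\circ\Phi_s\circ Q_0$, so that $\partial_s\phi_s=D(\phi_s)$. Since $D(u)=o(\sqrt u)$, there is $u_t=o(t^2)$ such that $\phi_s(u)$ exists and lies in $[u/2,2u]$ whenever $u\ge u_t/2$ and $|s|\le|t|$.

We have $\log\Phi_t'=\int_0^t\xi'(\Phi_s)\,ds$. Therefore (A.4) and (A.6) give

$$F_{0,t}=\gamma_t\circ F_0,\qquad F_{1,t}=\gamma_{-t}\circ F_1,\qquad \log\gamma_t=\int_0^1\log\phi_{\lambda t}\,d\lambda.$$

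In particular,

$$\gamma_t'=\int_0^1(\gamma_t/\phi_{\lambda t})\,\phi_{\lambda t}'\,d\lambda>0.$$

On $u\ge u_t/2$, identity (A.8) gives $\sqrt{\phi_{\lambda t}'}=1+\lambda tD'/2+o(t)$ in $L^2(du)$, uniformly in $\lambda$. The ratio $\gamma_t/\phi_{\lambda t}$ lies in $[1/4,4]$, and

$$t^{-1}\log(\gamma_t/\phi_{\lambda t})\to(1/2-\lambda)D(u)/u.$$

This convergence is dominated by $Cu^{-1}\int_0^{2u}|D'|$, where $D'$ is taken to be zero beyond its domain. That function is square integrable by Hardy's inequality. Multiplying the two expansions gives

$$\big\{(\gamma_t/\phi_{\lambda t})\phi_{\lambda t}'\big\}^{1/2}=1+\tfrac t2\{\lambda D'+(\tfrac12-\lambda)D/u\}+o(t)\quad\text{in }L^2(du\,d\lambda).$$

Now take the norm in $L^2(d\lambda)$. This norm is Lipschitz, and its derivative at the constant function 1 is integration over $\lambda$. Dominated convergence gives $\sqrt{\gamma_t'}=1+tD'/4+o(t)$ in $L^2$.

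Below the level $\gamma_t(u_t)$, continue $Q_{0,t}'$ as a constant and define $Q_{1,t}'$ by (2), with parameter $\vartheta+t\tau$. This ensures regular variation and affects only probability $o(t^2)$ under either law. Since $h_0=-h_1=D/2$, we obtain (A.7).

*Step 5: joining the halves.* If $\xi(m)=0$, then (3) gives $h_1(1)=0$, so $\xi'(m)=\tau^\top z(1)$. Also $\Phi_t(m)=m$ and $\Phi_t'(m)=e^{t\xi'(m)}$. By (A.6), $Q_{0,t}(1)=m=-Q_{1,t}(1)$. The halves therefore join to form a regular path with score $\dot h$.

If $\xi(m)\ne0$, then $c=0$ and $f$ is in $H^1$ near $m$. By (A.7),

$$Q_{i,t}(1)=Q_i(1)-tq(1)h_i(1)+o(t).$$

Thus (3) gives $Q_{0,t}(1)+Q_{1,t}(1)=o(t)$. Multiply both $Q_{i,t}'$ by $1+a_t\chi$, where $\chi\ge0$ is a fixed smooth bump just below $u=1$, and leave the quantiles to its left unchanged. A choice $a_t=o(t)$ makes the sum exactly zero and preserves (2).

This correction moves each half by a map that is $o(t)$-close to the identity in $C^1$, and that differs from it only where $f_i$ is in $H^1$. The associated isometry of $L^2$ moves $\sqrt{f_i}$ by $o(t)$ and converges strongly to the identity. Hence (A.7) persists.

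Finally, the old and new medians are $O(t)$ apart. Between them, $f$ and the extended half densities differ by $o(|t|^{1/2})$. This interval contributes $o(t^2)$ to the squared $L^2$ error, so we again have a regular path with score $\dot h$.

In both cases $\delta(P_t)=\delta+t\tau_1$, as required. □

**Proof of Theorem 3.** (a) For $q\propto u^{-\alpha_0}$, equation (4) reads

$$(h_0'-\alpha_0h_0/u)-(h_1'-\alpha_1h_1/u)=\tau^\top z.$$

Let $\Lambda_k(u)$ be the $k$th Laguerre polynomial evaluated at $\log(1/u)$, with $\Lambda_{-1}=0$. The $\Lambda_k$, $k\ge0$, form an orthonormal basis of $L^2(0,1)$, and

$$u^{-1}\int_0^u\Lambda_k=\Lambda_k(u)-\Lambda_{k-1}(u).$$

This is the shift structure of the Cesàro operator found by Brown et al. (1965). Write $h_i'=\sum_ks_{ik}\Lambda_k$. The $k$th coefficient of the left side of the equation is

$$y_k=\sum_{i=0}^1(-1)^i\{(1-\alpha_i)s_{ik}+\alpha_is_{i,k+1}\}.$$

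Since $\log(1/u)=\Lambda_0-\Lambda_1$ and $\tau_2$ is free, the equation says that $y_1=-\tau_1$ and $y_k=0$ for $k\ge2$. These conditions do not involve $s_{i0}=h_i(1)$. Thus the value of (5) is the same with or without (3).

Regard $y_1,y_2,\dots$ as linear functionals for the norm $\|h\|^2=\frac12\sum s_{ik}^2$. Then $V$ is the squared distance from $y_1$ to the closed span of the others. Their Gram matrix is tridiagonal, with diagonal and off-diagonal entries

$$r_0=2\sum_i\{(1-\alpha_i)^2+\alpha_i^2\},\qquad r_1=2\sum_i\alpha_i(1-\alpha_i).$$

So $V$ is the one-step prediction variance of a first-order moving average:

$$V=\tfrac14\big(\sqrt{r_0+2r_1}+\sqrt{r_0-2r_1}\big)^2.$$

Here $r_0+2r_1=4$ and $r_0-2r_1=4\{\delta^2+(\alpha_0+\alpha_1-1)^2\}$, which gives (9).

(b) The pair $h_0=h_1=u\log(1/u)$ has norm one and solves (4) with $\tau^\top z=\delta\log(1/u)$.

(c) By (A.4), $L$ is locally absolutely continuous at the points corresponding to $\{h_0\ne h_1\}$. Hence $h_0=h_1$ everywhere. Equation (4) reduces to $\delta h_1=u\,\tau^\top z$, and (3) gives $h_1(1)=0$, so $\tau^\top z(1)=0$. In Model I, or when $\delta=0$, it follows that $\tau=0$ and $V=0$. Otherwise the solutions are the multiples of the pair in (b), which gives the stated $V$ and $\dot\psi$.

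(d) Here $c\ne0$. A solution with $\tau\ne0$ has $\xi(m)=0$ and $\xi'(m)=\tau\log2\ne0$. Thus $|\xi|\asymp m-x$ near $m$. So $f_0$ is locally absolutely continuous just below $m$, with $(m-x)f_0'\in L^2$ there. This is equivalent to the stated condition on $L$.

Conversely, assume that condition. Take a smooth $\xi$ supported near $m$, with $\xi(m)=0$ and $\xi'(m)=\log2$. Then (A.4) defines a solution in $\mathcal H$ with $\tau=1$. □

**Proof of Theorem 4(c).** The upper bound follows from part (a). For the converse we adapt the two-point argument of Hall and Welsh (1984). Put $v=n^{-1/(2\rho+1)}$ and $t=av^\rho$, with $a>0$ small. Define

$$B(y)=\int_0^y\min(x_+,1)\,dx,\qquad \gamma(u)=u\exp\{-tB(\log(v/u))\}.$$

Let $P_n$ have folded quantile functions $Q_i\circ\gamma$. It satisfies (1), and the ratio of its quantile densities is $w\circ\gamma$. Hence $\delta(P_n)=(1+t)\delta$.

Since $|B(y)-y+1/2|\le(1-y)_+$, the function $\log(L_1/L_0)$ for $P_n$, evaluated at $u/2$, differs from its limit at zero by at most

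$$|t\delta|\log^+(eu/v)\le a|\delta|\rho^{-1}e^\rho u^\rho.$$

So $P_n\in\mathcal F_\rho$ when $a$ is small. The squared Hellinger distance from $P$ is a constant multiple of

$$\int_0^1(\sqrt{\gamma'}-1)^2\,du=O(vt^2)=O(1/n).$$

No test based on $n$ observations can therefore separate $P$ from $P_n$ consistently. Since $|\delta(P_n)-\delta|=a|\delta|n^{-\rho/(2\rho+1)}$, an estimator with error of smaller order under both laws would provide such a test. □
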